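# One-sided Learning, Class by Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** A device can avoid most calls to a cloud classifier by learning simple approximations to it from below and from above. Gangrade, Acar and Saligrama showed that learning such an approximation in a class of VC dimension $d$, with leakage $\lambda$ and excess loss $\varepsilon$, takes between $\Omega(d/(\varepsilon+\lambda))$ and $\widetilde O(d/\lambda+d/\varepsilon^2)$ samples.

We show that the VC dimension does not decide where a class falls in this range, and we identify the quantity that does. The *contention* $w=O(d)$ of a class is a packing entropy of its nearly optimal non-leaking functions. Every class is learnable with $\widetilde O(d/\lambda+(1+w)/\varepsilon^2)$ samples. For $\lambda\le\varepsilon$, every class needs $\widetilde\Omega(w/\varepsilon^2)$ samples, up to a constant rescaling of $\lambda$. For learners whose output is unrestricted, we determine the sample complexity of every class under noisy labels at all $(\varepsilon,\lambda)$, up to logarithmic factors, through a sparse form of shattering.

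## 1 Introduction

In budget learning, a device answers the queries it can and forwards the rest to an expensive classifier $g$. Gangrade, Acar and Saligrama [GAS20] reduce this task to *one-sided learning*. Given a class $\mathcal H$ of functions that the device can run, the learner must find $h\in\mathcal H$ that lies below $g$ outside a set of mass $\lambda$. This $h$ must also cover, to within $\varepsilon$, as much of $\{g=1\}$ as any member of $\mathcal H$ lying entirely below $g$. Solving this problem for $g$ and for $1-g$ yields a nearly optimal bracket of $g$.

Their Theorem 2 bounds the sample complexity $m$ of this problem, for a class of VC dimension $d$ and confidence $1-\delta$, as
$$\frac{d-1}{32(\lambda+\varepsilon)}<m(\varepsilon,\lambda,\delta,\mathcal H)\le\widetilde O\left(\Big(\frac1\lambda+\frac1{\varepsilon^2}\Big)\big(d+\log(1/\delta)\big)\right).\tag{1}$$
Already at $\lambda=\varepsilon$, the two sides differ by a factor $1/\varepsilon$. No bound in terms of $d$ can close this gap. At $\lambda=\varepsilon=1/d$, we show that halfspaces need about $d^3$ samples, while about $d^2$ suffice for products of thresholds.

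#### Our Contributions

Our main result, Theorem 1, identifies the coefficient of $1/\varepsilon^2$ in (1) for each class. This coefficient, the *contention* $w$, measures how many well separated non-leaking functions can be nearly tied without being beaten by a function that leaks a little. For $\lambda\le\varepsilon$, under non-degeneracy conditions given in Corollary 2,
$$m=\widetilde\Theta\left(\frac{d+\log(1/\delta)}{\lambda}+\frac{w+\log(1/\delta)}{\varepsilon^2}\right).$$
The upper bound and the lower bound involving $w$ need none of these conditions. Both hold in the model of [GAS20].

The upper bound comes from a scheme that makes use of its leakage allowance. While few candidates remain, it eliminates among them. When many remain, this fact certifies that a better, slightly leaking function exists, and a minimax argument locates one. The lower bound must handle outputs far from the hard family. For this we construct a prior under which predicting individual values of the target takes nearly as much information as identifying it.

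Theorem 3 treats learners whose output need not lie in $\mathcal H$. Their sample complexity is $\widetilde\Theta(s/\lambda)$, where $s$ is the size of the largest set whose subsets of density at least about $\varepsilon/\lambda$ are substantially shattered. The two theorems together measure, class by class, the cost of requiring an output that the device can run.

#### Related Work

*One-sided prediction* is developed further in [GKS21], again with VC-based $n^{-1/2}$ rates. With noisy labels and unrestricted outputs, the model is the *reliable agnostic learning* of [KKM12, KT14], whose focus is computational.

*Neyman–Pearson classification* [SN05] compares against functions that leak up to a level $\alpha>0$. The closest result to Theorem 1 is that of Kalan and Kpotufe [KK24]. For $0<\alpha<1/2$ and small slack, they show that every class separating three points has rate $\widetilde\Theta(\sqrt{d/n})$. This includes all classes with $d\ge3$. Theorem 1 shows that at level zero, $d$ must be replaced by $w$. Our conflict condition is a variant of their three-point condition.

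*Learning with abstention* has a class-by-class theory in the realisable case, due to Jiang [Jia26]. It determines the expected reject-option risk up to constants through "panel systems", a parameter that depends on the sample size. This is the closest result to Theorem 3. Here the labels are arbitrary, the two errors are controlled separately, and the parameter is free of the sample size, at the cost of logarithmic factors.

*Noiseless labels* can make agnostic learning easier [BU14, BHMS26]. We take set-shattering, and the simulation of noise on large sets, from these papers.

Several *techniques* are adapted from elsewhere. Local entropy and localisation to nearly optimal functions are classical [YB99, Kol06], and our prior is inspired by entropy-decrement arguments [RT12]. Counting small traces is the idea behind shallow-cell complexity [CGKS12]. The proof of Theorem 3 uses the container method [BMS15, ST15], leave-one-out prediction [HLW94], and selection from a list built by a realisable learner [HKLM22]. Combining two functions to obtain a fast rate follows [Aud07, BZ21].

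## 2 Definitions and Formulations

We identify binary functions on $\mathcal X$ with sets. The class $\mathcal H$ contains the constants $0,1$ and has VC dimension $2\le d<\infty$. As in [GAS20], measurability is assumed where needed. The letters $c,C$ denote positive absolute constants. The learning parameters $\varepsilon,\lambda,\delta$ are below a small absolute constant, and $\ell:=\log(1/\delta)$.

### 2.1 One-sided Learnability

An *instance* is a law $P$ for $(X,Y)\in\mathcal X\times\{0,1\}$. It is *noiseless* if $Y=g(X)$ for some function $g$. The *coverage* and *leakage* of $h$ are
$$\nu(h):=P(h(X)=1,Y=1),\qquad\rho(h):=P(h(X)=1,Y=0).$$
We regard $\nu,\rho$ as measures on $\mathcal X$, and write $\mathcal H_\lambda(\rho):=\{h\in\mathcal H:\rho(h)\le\lambda\}$. A function $h$ is *good* if
$$\rho(h)\le\lambda\qquad\text{and}\qquad\nu(h)\ge\mathsf{opt}-\varepsilon,\quad\text{where }\ \mathsf{opt}:=\sup_{f\in\mathcal H_0(\rho)}\nu(f).$$

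Let $m=m(\varepsilon,\lambda,\delta,\mathcal H)$ be the least sample size with which some scheme returns a good member of $\mathcal H$, with probability at least $1-\delta$, on every noiseless instance. This is the quantity in (1). We write $\overline m\ge m$ when all instances must be handled, and $m_{\rm imp},\overline m_{\rm imp}$ when the output may be any binary function. Our upper bounds use deterministic schemes, and our lower bounds hold for randomised ones.

### 2.2 Contention

A family $F$ is *$r$-separated* under $\nu$ if $\nu(f\triangle f')\ge r$ for all distinct $f,f'\in F$.

**Definition 1.** Let $\nu,\rho$ be mutually singular measures, each of mass at most one. A function $f\in\mathcal H_0(\rho)$ is an *$(\varepsilon,\lambda)$-contender* if $\nu(h)\le\nu(f)+\varepsilon$ for every $h\in\mathcal H_\lambda(\rho)$. For $\varepsilon,\lambda>0$, the *contention* of $\mathcal H$ is
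$$w(\varepsilon,\lambda):=\sup\ r\log|F|,$$
where the supremum is over all such $\nu,\rho$, all $r\in(0,1]$, and all families $F$ of contenders that are $r$-separated under $\nu$.

Contention is non-decreasing in $\varepsilon$ and non-increasing in $\lambda$. For $\varepsilon\le1$ and $\Delta\ge\varepsilon$, we show in §A.1 that
$$\varepsilon d/32\le w(\varepsilon,\lambda)\le Cd,\qquad w(\Delta,\lambda)\le(\Delta/\varepsilon)\,w(\varepsilon,\lambda).\tag{2}$$

Two further notions govern the remaining terms of the bound.

- The class has a *conflict* if, on some three points, it realises the patterns $010$ and $001$ but not $011$.
- Its *set-VC dimension* $d_\infty\le d$ [BU14, BHMS26] is the largest $k$ for which there are $k$ disjoint, arbitrarily large sets on which $\mathcal H$ realises all $2^k$ labellings that are constant on each set.

### 2.3 Sparse Shattering

**Definition 2.** Let $a\ge1$ and $b\ge4a$ be integers. A sequence $x_1,\dots,x_b$, possibly with repetitions, is *$a$-sparsely shattered* if at least $2^{-a}\binom ba$ of the $a$-subsets of $[1:b]$ have the form $\{i:h(x_i)=1\}$ with $h\in\mathcal H$. For $R\ge4$, let $s(R)$ be the maximum of $d$ and the lengths $b$ of all $a$-sparsely shattered sequences with $b\le Ra$.

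Sparse shattering forces $a\le7d$ (§A.1), so $d\le s(R)\le7Rd$.

## 3 Theoretical Properties

### 3.1 Learning within the Class

**Theorem 1.** *The following hold for every class $\mathcal H$.*

*(i) For all $\varepsilon,\lambda,\delta$,*
$$m\le\overline m\le C\,\frac{d\log(1/\lambda)+\ell}{\lambda}+C\log^4(1/\varepsilon)\,\frac{w(\varepsilon,\lambda/2)+\ell}{\varepsilon^2}.$$

*(ii) Conversely, if $\lambda\le\varepsilon$, then*
$$m\ge c\,\frac{w(\varepsilon,2\lambda)}{\varepsilon^2\log(1/\varepsilon)}.$$

*(iii) If $\mathcal H$ has a conflict, then $m\ge c\ell/\varepsilon^2$.*

*(iv) We have $\overline m_{\rm imp}\ge c(d+\ell)/\lambda$ and $m_{\rm imp}\ge c(d+\ell)/\max\{\varepsilon,\lambda\}$. If $d_\infty\ge2$, then also $m_{\rm imp}\ge c(d_\infty+\ell)/\lambda$.*

The proof is in §A.2. The substance lies in (i) and (ii), while (iii) and (iv) use standard arguments. Since $w\le Cd$, the theorem recovers (1) up to logarithmic factors. Combining its parts gives the following.

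**Corollary 2.** *If $\mathcal H$ has a conflict and $\lambda\le\varepsilon$, then*
$$\overline m=\widetilde\Theta\left(\frac{d+\ell}{\lambda}+\frac{w+\ell}{\varepsilon^2}\right),$$
*with $w=w(\varepsilon,\lambda/2)$ in the upper bound and $w=w(\varepsilon,2\lambda)$ in the lower bound. Only absolute constants and powers of $\log(1/\lambda)$ are hidden. The same holds for $m$ if either $\lambda=\Omega(\varepsilon)$, or $d_\infty\ge2$ and $d_\infty=\Omega(d)$.*

For a class without a conflict, the only unmatched term is the dimension-free $\ell/\varepsilon^2$.

### 3.2 Learning with Unrestricted Outputs

**Theorem 3.** *For every class $\mathcal H$ and all $\varepsilon,\lambda,\delta$, with $s=s(\max\{4,\lambda/\varepsilon\})$,*
$$c\,\frac s\lambda\le\overline m_{\rm imp}\le C\,\frac s\lambda\,\log^5\frac{s}{\lambda\delta}.$$
*If $\lambda\ge\varepsilon$, the same bounds hold for $m_{\rm imp}$.*

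The proof is in §A.3. Contention plays no role here, and $\varepsilon$ enters only through the growth of $s$.

### 3.3 Some Natural Classes

In these examples $\delta$ is fixed, and the rates for $m$ assume $\lambda\le\varepsilon$. The claims are proved in §A.4.

- *Halfspaces in $\mathbb R^p$, $p\ge2$.* Here $w\asymp d$ and $s(R)\asymp Rd$. Thus $m=\widetilde\Theta(d/\lambda+d/\varepsilon^2)$ and $\overline m_{\rm imp}=\widetilde\Theta(d/\lambda+d/\varepsilon)$.

- *Tensorised thresholds.* Take the functions that are an increasing threshold on each of $D\ge2$ copies of $[0,1]$, together with their complements. Then $d\asymp D$, $w=\widetilde O(1+\varepsilon d)$ and $s(R)\asymp d$. Thus $m=\widetilde\Theta(d/\lambda+1/\varepsilon^2)$, which improves on (1) by a factor as large as $d$. Also $\overline m_{\rm imp}=\widetilde\Theta(d/\lambda)$, however small $\varepsilon$ is.

- *Locked pairs.* The domain has $p$ pairs of points, $M$ keys, and $D$ further points. The class consists of all sets that contain a key or contain no complete pair. Here $d=2p+M+D-1$. For $\lambda<1/M$ we have $w=\widetilde\Theta(p+\varepsilon d)$, so intermediate values of $w$ occur. For $\lambda\ge1/M$ we have $w=\widetilde\Theta(\varepsilon d)$.

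The last example shows that the coefficient of $1/\varepsilon^2$ must depend on $\lambda$. With $D=0$, $M=p$ and $\varepsilon=2/p$, the sample complexity falls from $\widetilde\Omega(p^3)$ to $\widetilde O(p^2)$ as $\lambda$ grows from $1/(4p)$ to $2/p$.

## 4 Directions for Future Work

*Remaining regimes.* Theorem 1 need not be tight when $\lambda\gg\varepsilon$, or when $\mathcal H$ has no conflict and $w\ll\ell$. For noiseless labels with $\lambda\ll\varepsilon$, it places the coefficient of $1/\lambda$ only between $d_\infty$ and $d$. A related gap remains in ordinary agnostic learning [BHMS26].

*Logarithms and computation.* We have not optimised the logarithmic factors, and our schemes are not computationally efficient. It would be useful to know when the minimax step of Lemma 5 can be implemented with an optimisation oracle for $\mathcal H$.

# Appendices

## A Proofs Omitted from the Main Text

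### A.1 Standard Tools and the Claims of §2

We use three standard facts.

- **(P)** [Hau95] If $F\subseteq\mathcal H$ is $r$-separated under a measure of mass at most one, with $r\le1$, then $\log|F|\le Cd\log(e/r)$.
- **(VG)** (Varshamov–Gilbert) The cube $\{0,1\}^k$ contains at least $e^{k/8}$ points at pairwise Hamming distance at least $k/4$.
- **(R)** [LLS01] Let $\mathcal E$ be a family of events of VC dimension $O(d)$, and let $\gamma\le1/2$. With $C(d\log(1/\gamma)+\ell)/\gamma$ samples, with probability at least $1-\delta$,
$$|\widehat P(E)-P(E)|\le\tfrac18\max\{P(E),\gamma\}\quad\text{for all }E\in\mathcal E.$$
For finite $\mathcal E$, Chernoff's bound gives the same with $\log|\mathcal E|$ in place of $d\log(1/\gamma)$.

The bound $w\le Cd$ follows from (P). For the lower bound in (2), take $\rho=0$ and let $\nu$ spread mass $\varepsilon$ uniformly over a shattered set of size $d$. Every function is then a contender, and (VG) gives $w\ge(\varepsilon/4)(d/8)$. The scaling bound in (2) follows on replacing $\nu$ by $(\varepsilon/\Delta)\nu$.

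Suppose a sequence of length $b$ is $a$-sparsely shattered, with $y:=a/d>1$. The Sauer–Shelah lemma gives $(b/2a)^a\le(eb/d)^d$. Since $b/2a\ge2$, this implies $(y-1)\log2\le\log(2ey)$, so $y\le7$.

### A.2 Proof of Theorem 1

#### Proof of the lower bound (ii)

Write $w=w(\varepsilon,2\lambda)$, and choose $\nu,\rho,r,F$ as in Definition 1 with $r\log|F|\ge w/2$. If $r<800\varepsilon$, then (P) gives $w\le C\varepsilon d\log(1/\varepsilon)$, and the claim follows from (iv), proved below.

So assume $r\ge800\varepsilon$. Then $\rho\ne0$, since otherwise every contender would be within distance $\varepsilon$ of the constant $1$.

*Localisation.* Let $F_0=F$, and let $F_{j+1}$ be a maximal $2^{j+1}r$-separated subset of $F_j$. Cluster $F_j$ by assigning each member to a nearest member of $F_{j+1}$, and let $n_j$ be the largest cluster size. The $F_j$ are eventually singletons, so
$$r\log|F|\le r\sum_{j\ge0}\log n_j\le2\max_j\,2^jr\log n_j.$$
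A cluster in $F_j$ is $2^jr$-separated and has diameter at most $4\cdot2^jr$. Passing to a suitable cluster and renaming, we may assume that $F$ is $r$-separated with diameter at most $4r$, and that $D:=\log|F|$ satisfies
$$D\ge\log2,\qquad rD\ge w/4,\qquad800\varepsilon\le r\le1.$$

*The prior.* For a law $\pi$ on $F$, let $\mathrm{Ent}(\pi)$ be its entropy, and define
$$p_\pi(x):=\pi\{f:f(x)=1\},\qquad\Phi(\pi):=\int\mathsf h(p_\pi)\,d\nu,$$
where $\mathsf h$ is the binary entropy. For any $f_0\in F$ we have $\mathsf h(p_\pi)=\mathsf h(|p_\pi-f_0|)$ and $\int|p_\pi-f_0|\,d\nu\le4r$. Since $\mathsf h(z)\le z\log(e/z)\le r+z\log(1/r)$, it follows that $0\le\Phi\le4r\log(e/r)$.

Set $\kappa:=8r\log(e/r)/D$, and let $\pi$ minimise $\Phi-\kappa\,\mathrm{Ent}$. Draw $f\sim\pi$, and write $p=p_\pi$ and $v=\int p(1-p)\,d\nu$. Minimality has two consequences.

First, comparison with the uniform law gives $\mathrm{Ent}(\pi)\ge D/2$. A law with an atom of mass at least $19/20$ has entropy at most $\mathsf h(1/20)+D/20<D/2$, so $\pi$ has no such atom. An independent copy $f'$ therefore differs from $f$ with probability at least $1/20$, and
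$$v=\tfrac12\,\mathbb E\,\nu(f\triangle f')\ge r/40.\tag{3}$$

Second, let $O$ be any observation jointly distributed with $f$. Compare $\pi$ with the posterior given $O$, and average over $O$. On average, $\Phi$ drops by $\int I(f(x);O)\,d\nu(x)$ and $\mathrm{Ent}$ drops by $I(f;O)$. Hence
$$\int I(f(x);O)\,d\nu(x)\le\kappa\,I(f;O).\tag{4}$$

*The instances.* Let $t:=800\varepsilon/r\le1$. Define $P_f$ by
$$d\nu_f=\tfrac14\big(1+t(f-p)\big)\,d\nu,\qquad\rho_f=\frac{1-\nu_f(\mathcal X)}{\rho(\mathcal X)}\,\rho.$$
This instance is noiseless, because $\nu$ and $\rho$ are mutually singular. Since $\nu_f(\mathcal X)\le1/2$, we have $\rho_f\ge\rho/2$.

Let $P_\circ$ be the instance obtained by setting $t=0$. Then
$$\chi^2(P_f\|P_\circ)\le\frac{t^2}4\int(f-p)^2d\nu+\frac{t^2}{12}\Big(\int(f-p)\,d\nu\Big)^2\le t^2\int(f-p)^2d\nu.$$
Take a successful scheme using $n$ samples, and let $O$ consist of its sample from $P_f$ and its coins. Then
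$$I(f;O)\le n\,\mathbb E\,\mathrm{KL}(P_f\|P_\circ)\le nt^2v.\tag{5}$$

*A good output predicts $f$.* Let $\widehat h\in\mathcal H$ be the output, and set $Z:=\int(f-\widehat h)(f-p)\,d\nu$. We always have $Z\le\int|f-p|\,d\nu\le4r$.

Suppose $\widehat h$ is good for $P_f$. Then $\rho(\widehat h)\le2\lambda$, so $\nu(\widehat h)\le\nu(f)+\varepsilon$ because $f$ is a contender. Also $\rho_f(f)=0$, so
$$4\varepsilon\ge4\big(\nu_f(f)-\nu_f(\widehat h)\big)=\nu(f)-\nu(\widehat h)+tZ.$$
Thus $Z\le5\varepsilon/t=r/160$. For $\delta\le1/640$, (3) now gives $\mathbb EZ\le r/80\le v/2$.

Where $0<p(x)<1$, put $\beta(x):=\mathbb E[\widehat h(x)\mid f(x)=1]-\mathbb E[\widehat h(x)\mid f(x)=0]$, and put $\beta=0$ elsewhere. Then $\mathbb EZ=v-\int p(1-p)\beta\,d\nu$, so the last integral is at least $v/2$. Data processing and Pinsker's inequality give $I(f(x);O)\ge2p(1-p)\beta^2$ at each $x$. By Cauchy–Schwarz,
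$$\int I(f(x);O)\,d\nu(x)\ge\frac2v\Big(\int p(1-p)\beta\,d\nu\Big)^2\ge\frac v2.$$
Combining this with (4) and (5),
$$n\ge\frac1{2\kappa t^2}=\frac{rD}{16\cdot800^2\,\varepsilon^2\log(e/r)}\ge\frac{c\,w}{\varepsilon^2\log(1/\varepsilon)}.\qquad\square$$

#### Proof of the lower bounds (iii) and (iv)

For (iii), label the three points of the conflict $0,1,1$, and give them masses $\frac12,\frac14\pm\varepsilon,\frac14\mp\varepsilon$. A good member of $\mathcal H$ avoids the first point, so it contains at most one of the other two. It must contain the heavier one, and so it reveals the sign. The two instances have divergence $O(\varepsilon^2)$. The Bretagnolle–Huber inequality gives $2\delta\ge\frac12e^{-Cn\varepsilon^2}$, as required.

For (iv), let $x_0,\dots,x_k$ be shattered, and set $u=48\max\{\varepsilon,\lambda\}$ and $\theta=48\lambda/u$. Draw $\sigma$ uniformly from $\{0,1\}^k$. Give $x_0$ mass $1-u$ and label $0$. Give each other $x_i$ mass $u/k$, with label $0$ occurring with probability $\theta(1-\sigma_i)$.

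Put $\widehat\sigma_i=\widehat h(x_i)$. If $\widehat h$ is good, the coverage and leakage conditions respectively give
$$\sum_i(\sigma_i-\widehat\sigma_i)\le k/48,\qquad\sum_i\widehat\sigma_i(1-\sigma_i)\le k/48.$$
The first sum plus twice the second equals $\|\widehat\sigma-\sigma\|_1$, which is therefore at most $k/16$. In particular,
$$\mathbb P\big(\|\widehat\sigma-\sigma\|_1\le k/8\big)\ge1-2\delta.\tag{6}$$

The laws of the sample under neighbouring values of $\sigma$ overlap in mass at least $\omega:=(1-48\lambda/k)^n$. Assouad's argument gives $\mathbb E\|\widehat\sigma-\sigma\|_1\ge k\omega/2$, so (6) forces $n\ge ck/\lambda$. We take $k=d-1$. If instead $k=1$, rounding $\widehat\sigma$ recovers $\sigma$, so $\omega/2\le2\delta$ and $n\ge c\ell/\lambda$. This proves the first claim.

For $\lambda\ge\varepsilon$ we have $\theta=1$, so these instances are noiseless. Monotonicity in $\lambda$ gives the second claim.

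For the third, take $k=d_\infty-1$ or $k=1$. Replace each $x_i$ by the uniform law on a set $B_i$ of size $M$, as in the definition of $d_\infty$. Draw the label of each point once, independently and with the probabilities above, to obtain a noiseless instance. Let $\widehat\sigma_i$ be the fraction of $B_i$ lying in $\widehat h$, and let $M\to\infty$ with $n$ fixed.

The sample has no repeated point with probability $1-o(1)$, so the overlap is at least $\omega-o(1)$. Given $\sigma$, the sample and the coins, the unseen labels are still independent. Hoeffding's inequality then shows that $\rho(\widehat h)=(u\theta/k)\sum_i\widehat\sigma_i(1-\sigma_i)+o(1)$ in probability. The coverage inequality is unchanged. So (6) holds for large $M$, and we conclude as before. $\square$

#### Proof of the upper bound (i)

Write $w=w(\varepsilon,\lambda/2)$. We attain leakage $\lambda$, excess loss $C\varepsilon$ and failure probability $C\delta$. Rescaling $\varepsilon$ and $\delta$ then proves the claim, since $w$ is non-decreasing in $\varepsilon$.

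*Testing.* Let $\gamma=\min\{\varepsilon,\lambda\}$. Draw a sample $S$ of size $C(d\log(1/\gamma)+\ell)/\gamma$, with empirical measures $\widehat\nu,\widehat\rho$. We work on the event that (R) holds for all events $\{X\in h,Y=y\}$ and $\{X\in h\triangle h',Y=1\}$ with $h,h'\in\mathcal H$.

Choose one representative for each pattern of $\mathcal H$ on $S$. Let $\mathcal V$ be the set of representatives, and let $[h]$ be the representative of $h$. Define
$$\mathcal V_0=\{h\in\mathcal V:\widehat\rho(h)=0\},\qquad\mathcal V_1=\{h\in\mathcal V:\widehat\rho(h)\le\lambda/2\}.$$
By (R), $\nu(h\triangle[h])\le\varepsilon$ for every $h\in\mathcal H$, and $\rho\le\lambda$ on $\mathcal V_1$. Our output will lie in $\mathcal V_1$.

Let $f^*$ maximise $\nu$ over $\mathcal V_0$. Any fixed non-leaking function almost surely has its representative in $\mathcal V_0$, so $\nu(f^*)\ge\mathsf{opt}-2\varepsilon$.

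*Elimination.* We maintain a set $A\subseteq\mathcal V_0$ and a scale $\Delta\le1/2$ such that
$$f^*\in A,\qquad\nu(f)\ge\nu(f^*)-\Delta\quad\text{for all }f\in A.\tag{7}$$
Initially $\Delta=1/2$, and $A$ consists of the members of $\mathcal V_0$ whose $\widehat\nu$-value is within $1/4$ of the largest. Then (7) holds by (R).

Call $A$ *crowded* if, for some $r\ge2\varepsilon$, it has a subset $F$ that is $r$-separated under $\widehat\nu$ and satisfies
$$r\log|F|>W:=8w\Delta/\varepsilon.$$
This condition can be checked from the data. Let $k$ be the least integer with $2^k\varepsilon>1$, and let $\ell'=\log(k/\delta)$. The following two lemmata assume (7) and $\Delta\ge300\varepsilon$.

**Lemma 4.** *If $A$ is not crowded, then $Ck^2(w+\ell')/\varepsilon^2$ fresh samples suffice to find, with probability at least $1-2\delta/k$, a subset of $A$ that satisfies (7) at scale $\Delta/2$.*

**Lemma 5.** *If $A$ is crowded, then $C|S|+C\log(1/\varepsilon\delta)/\varepsilon^2$ fresh samples suffice to find, with probability at least $1-3\delta$, a function $h\in\mathcal V_1$ with $\nu(h)\ge\nu(f^*)-\varepsilon$.*

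Apply Lemma 4, halving $\Delta$ each time, until either $\Delta<300\varepsilon$ or $A$ is crowded. In the first case return any member of $A$. In the second, return the function given by Lemma 5. There are at most $k$ rounds, and the excess loss is at most $302\varepsilon$. Summing the sample sizes, and using $d/\varepsilon\le32w/\varepsilon^2$ from (2), gives (i). $\square$

*Proof of Lemma 4.* Let $\widetilde\nu$ be the empirical coverage on $n=C_1k^2(w+\ell')/\varepsilon^2$ fresh samples, where $C_1$ is a large constant.

For $1\le j\le k$, let $r_j=2^j\varepsilon$, and let $F_j$ be a maximal subset of $A$ that is $r_j$-separated under $\widehat\nu$. Then $\log|F_j|\le W/r_j$, and $F_k$ is a singleton $\{f_\circ\}$. For $f\in A$, let $f^{(j)}$ be a $\widehat\nu$-nearest member of $F_j$. By maximality and (R), $\nu(f\triangle f^{(j)})\le2r_j$.

For each $j<k$, there are at most $e^{2W/r_j}$ random variables of the form $Y\cdot(f^{(j)}-f^{(j+1)})(X)$. Each is bounded by $1$ and has second moment at most $6r_j$, where $r_j\le1$. Apply Bernstein's inequality and a union bound, and sum over $j$. With probability at least $1-\delta/k$, every $f\in A$ satisfies
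$$\big|(\widetilde\nu-\nu)(f^{(1)}-f_\circ)\big|\le Ck\sqrt{\frac{W+\ell'}n}+C\,\frac{W/\varepsilon+k\ell'}n\le C\sqrt{\frac{\Delta\varepsilon}{C_1}}+\frac{C\Delta}{C_1}\le\frac\Delta{32}.$$

By (2), $n$ is also large enough for (R) to hold on the fresh sample with $\gamma=\varepsilon$ and failure probability $\delta/k$. Since $\nu(f\triangle f^{(1)})\le4\varepsilon$, we get $\widetilde\nu(f\triangle f^{(1)})\le5\varepsilon$. Hence $|(\widetilde\nu-\nu)(f-f^{(1)})|\le9\varepsilon\le\Delta/32$.

Thus every difference $\nu(f)-\nu(f')$ with $f,f'\in A$ is estimated to within $\Delta/8$. Keep those $f$ with $\widetilde\nu(f)\ge\max_A\widetilde\nu-\Delta/8$. This retains $f^*$, and every retained function has coverage at least $\nu(f^*)-\Delta/4$. $\square$

*Proof of Lemma 5.* Let $F,r$ witness crowding, and fix distinct $f_1,f_2\in F$. Let $N$ be the set of points labelled $0$ in $S$. Let $\mathcal M$ be the set of measures $\nu'$ of mass at most one with $\nu'(N)=0$ such that
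$$\nu'(f\triangle f')\ge r/2,\qquad|\nu'(f)-\nu'(f')|\le\Delta,\qquad\nu'(h\triangle[h])\le\varepsilon$$
for all distinct $f,f'\in F$ and all $h\in\mathcal H$.

The set $\mathcal M$ is convex and is determined by the data. It contains the restriction of $\nu$ to $\mathcal X\setminus N$, by (R), (7), and the fact that members of $F$ vanish on $N$.

*A mixture that beats $f^*$.* Fix $\nu'\in\mathcal M$. The measures $\nu',\widehat\rho$ are mutually singular, and $F\subseteq\mathcal H_0(\widehat\rho)$ is $r/2$-separated under $\nu'$. By (2),
$$(r/2)\log|F|>4w\Delta/\varepsilon\ge w(4\Delta,\lambda/2).$$
So some $f\in F$ is not a $(4\Delta,\lambda/2)$-contender for $(\nu',\widehat\rho)$. That is, some $h\in\mathcal H$ has $\widehat\rho(h)\le\lambda/2$ and $\nu'(h)>\nu'(f)+4\Delta$. Then $[h]\in\mathcal V_1$ and $\nu'([h])-\nu'(f_1)\ge2\Delta$.

It follows that the convex set $\{(\nu'(h)-\nu'(f_1))_{h\in\mathcal V_1}:\nu'\in\mathcal M\}$ is disjoint from the open convex set $\{z:\max_hz_h<2\Delta\}$. Both lie in a finite-dimensional space. Separating them gives a probability vector $q$ on $\mathcal V_1$, depending only on the data, such that
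$$\mathbb E_{h\sim q}\,\nu'(h)\ge\nu'(f_1)+2\Delta\quad\text{for all }\nu'\in\mathcal M.$$
Applying this to the restriction of $\nu$, we obtain $\mathbb E_q\,\nu(h)\ge\nu(f_1)+2\Delta\ge\nu(f^*)+\Delta$. Coverage is at most $1$, so the set $G=\{h\in\mathcal V_1:\nu(h)\ge\nu(f^*)\}$ has $q(G)\ge\Delta$.

*Selecting one function.* Let $B=\lceil\log_2(|\mathcal V|/\varepsilon\delta)\rceil$. Round $q$ to a law whose weights are multiples of $2^{-B}$, changing each weight by at most $2^{-B}$. The set $G$ keeps mass at least $\varepsilon$.

From $2B$ fair bits, generate $M=\lceil1/\varepsilon\delta\rceil\le2^B$ pairwise independent draws from this law, by evaluating a random affine map over $\mathbb F_{2^B}$ [CG89]. By Chebyshev's inequality, some draw lies in $G$ with probability at least $1-\delta$. Return the draw with the largest empirical coverage on $C\log(M/\delta)/\varepsilon^2$ fresh samples. By Hoeffding's inequality, it is within $\varepsilon$ of the best draw with probability at least $1-\delta$.

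The fair bits can be taken from the data by von Neumann's method. Let $U=Y(f_1(X)-f_2(X))$. Then $\mathbb P(U=0)\le1-\varepsilon$ and $|\mathbb EU|\le1/2$, so $U$ takes no value with probability above $1-\varepsilon$. Two independent copies thus differ with probability at least $\varepsilon$, and their order then gives a fair bit. So $C(B+\ell)/\varepsilon$ further samples supply $2B$ bits with probability at least $1-\delta$. By the Sauer–Shelah lemma, $B\le C(d\log(1/\gamma)+\ell)$, so this is at most $C|S|$ samples. $\square$

### A.3 Proof of Theorem 3

Let $R=\max\{4,\lambda/\varepsilon\}$.

#### Proof of the lower bound

If $s=d$, use Theorem 1(iv). Otherwise, take an $a$-sparsely shattered sequence of length $b=s\le Ra$. If $b<2^{10}a$, then $b\le Cd$, and Theorem 1(iv) again suffices. So assume $b\ge2^{10}a$, which forces $R=\lambda/\varepsilon$.

Generate $X=x_i$ from a random index $i$. Each index in $[1:b]$ has mass $u=2^{10}\lambda/b$. The remaining mass is on an extra index $0$, with $x_0$ arbitrary. Let $\mathcal T$ be the family of $a$-subsets cut out by $\mathcal H$. Draw $T$ uniformly from $\mathcal T$, and label by a function $h_T\in\mathcal H$ that cuts it out. This instance is noiseless.

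Write $\widehat T=\{i\ge1:\widehat h(x_i)=1\}$. A good output satisfies
$$|\widehat T|\le a+\lambda/u\le b/2^9,\qquad|T\setminus\widehat T|\le\varepsilon/u\le a/8.$$

Suppose a scheme succeeds with $n\le1/(32u)$ samples, and let $I$ be the set of sampled indices. By Markov's inequality, $|I\cap T|\le a/8$ with probability at least $3/4$. The indices and coins are independent of $T$. We can therefore fix them so that, for at least half of the $T\in\mathcal T$, the output is good and $|I\cap T|\le a/8$.

Each such $T$ is specified by three pieces of information:

1. the bit $h_T(x_0)$ and the set $I\cap T$, of size $i\le a/8$, which together determine $\widehat T$;
2. the set $T\setminus(I\cup\widehat T)$, of size $j\le a/8$;
3. the remaining $a-i-j\ge3a/4$ elements of $T$, which lie in $\widehat T$.

The number of such $T$ is thus at most
$$2\sum_{i,j\le a/8}\frac{b^{i+j}(b/2^9)^{a-i-j}}{i!\,j!\,(a-i-j)!}\le2\cdot3^a\,2^{-27a/4}\,\frac{b^a}{a!}<\frac12\,4^{-a}\,\frac{b^a}{a!}\le\frac{|\mathcal T|}2.$$
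This is a contradiction. Hence $n>s/(2^{15}\lambda)$. $\square$

#### Proof of the upper bound

Set $b=4s$ and $a=\lceil b/R\rceil$. Then $4a\le b\le Ra$ and $b>s$, so no sequence of length $b$ is $a$-sparsely shattered. Fix a non-leaking $h^*\in\mathcal H$ with $\nu(h^*)\ge\mathsf{opt}-\varepsilon/3$. It suffices to obtain failure probability $3\delta$.

*The case $a=1$.* Let $N$ be the set of negatively labelled points among $n$ samples. Return the union of all members of $\mathcal H$ that avoid $N$. This union contains $h^*$ almost surely.

Let $N'\subseteq N$ be minimal among subsets avoided by exactly the same members of $\mathcal H$ as $N$. By minimality, every singleton of $N'$ is cut out from $N'$, so $|N'|<b$. The output is thus determined by fewer than $b$ sample points, and it has no empirical leakage. A union bound shows that its leakage exceeds $\lambda$ with probability at most $n^be^{-\lambda(n-b)}$, which proves the claim.

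*The case $a\ge2$.* Now $a\le2b/R$, so $a/\varepsilon\le2b/\lambda$. Write $\Lambda=\log(n/\delta)$, and let $n$ be least such that $n\ge C_1(b/\lambda)\Lambda^4$, where $C_1$ is a large constant. We use $O(\Lambda)$ independent batches of $n$ samples, which is within the claimed bound.

For a multiset $G$, let $|A|_G$ count the elements of $G$ that lie in $A$. Let $K=(2n)^{a\lceil2\log_2(2n)\rceil}$ and $J=4\lceil\log_2K\rceil$. Then $J=O(a\Lambda^2)$, and $J\le n$. We use the following container lemma, proved afterwards.

**Lemma 6.** *For every multiset $G$ of at most $2n$ points, there is a family of at most $K$ sets, called containers, with two properties. Each container $\Gamma$ has $|\Gamma|_G\le4bJ/a$. Each $h\in\mathcal H$ with $1\le|h|_G\le J$ has $h\cap G$ inside some container.*

*Weak predictors.* Fix the containers as a function of the multiset $G$. For a tuple $\tau$, let $\mathrm{Maj}(G,\tau)$ be the set of points lying in more than half of the containers that contain $\tau$. By averaging, $|\mathrm{Maj}(G,\tau)|_G\le8bJ/a$.

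Let $N$ be the multiset of negatively labelled points in a batch. For a tuple $t=(t_1,\dots,t_{J-1})$ and $j\in[1:J]$, define
$$\phi_{t,j,N}(x):=\mathbf 1\big\{x\in\mathrm{Maj}\big(N+t+x,\,(t_1,\dots,t_{j-1})\big)\big\},$$
where $+$ denotes multiset union. For fixed $t,j$, exchangeability of the batch and a test sample gives
$$\mathbb E\,\rho(\phi_{t,j,N})\le\eta:=\frac{8bJ}{an}.$$

Next, let $Q$ be any law supported in $h^*$. Draw $x$ and the entries of $t$ independently from $Q$, and draw $j$ uniformly. Inserting $x$ into $t$ at position $j$ gives an i.i.d. tuple $z=(z_1,\dots,z_J)$ that is independent of $j$.

With $G=N+z$, we have $|h^*|_G=J$ almost surely, so some container contains all of $z$. Whenever $z_i\notin\mathrm{Maj}(G,(z_1,\dots,z_{i-1}))$, appending $z_i$ at least halves the number of containers that contain the prefix. This happens for at most $\log_2K\le J/4$ indices $i$. Therefore $\mathbb E\,Q(\phi_{t,j,N}=0)\le1/4$.

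By two applications of Markov's inequality, with probability at least $1/4$ over $(t,j,N)$,
$$Q(\phi_{t,j,N}=0)\le1/2\quad\text{and}\quad\rho(\phi_{t,j,N})\le4\eta.\tag{8}$$

*A list of candidates.* Take a batch $S$, and take the negative points $N_1,\dots,N_L$ of $L=\lceil C\Lambda\rceil$ further batches. Let $\mathcal L$ consist of all unions that use, for each $i\le L$, at most one function $\phi_{t,j,N_i}$ with $t$ taken from $S$. There are at most $(2n)^{JL}$ such descriptions, each using at most $JL\le n/2$ indices of $S$. In particular, $\log|\mathcal L|=O(a\Lambda^4)$.

For the analysis only, build a union in $L$ rounds. In round $i$, let $Q$ be uniform on the points of $S\cap h^*$ that are not yet covered, and stop if there are none. Draw $t,j$ as above, and add $\phi_{t,j,N_i}$ to the union if (8) holds.

Each round succeeds with conditional probability at least $1/4$, and $\lfloor\log_2n\rfloor+1$ successes cover $S\cap h^*$. By Chernoff's bound, with probability at least $1-\delta$ there is some $f^\circ\in\mathcal L$ that covers $S\cap h^*$ and has $\rho(f^\circ)\le4L\eta\le\lambda/8$.

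Now condition on the $N_i$ and take a union bound over descriptions. The probability that some $f\in\mathcal L$ covers $S\cap h^*$ while $\nu(h^*\setminus f)>\varepsilon/3$ is at most $(2n)^{JL}e^{-\varepsilon n/6}$. This is at most $\delta$, because $\varepsilon n\ge C_1a\Lambda^4/2$. We may therefore assume $\nu(f^\circ)\ge\mathsf{opt}-2\varepsilon/3$.

*Selection.* On a final batch, apply the finite form of (R) with $\gamma=\min\{\varepsilon,\lambda\}/8$ to the events $\{X\in f,Y=0\}$ and $\{X\in f\setminus f',Y=1\}$, for $f,f'\in\mathcal L$. Retain those $f$ with $\widehat\rho(f)\le\lambda/4$. These include $f^\circ$, and each has $\rho(f)\le\lambda/2$.

Among the retained functions, let $f_1$ maximise $\widehat\nu(f)$ and let $f_2$ maximise $\widehat\nu(f\setminus f_1)$. Return $f_1\cup f_2$, whose leakage is at most $\lambda$.

Let $u=\nu(f^\circ\setminus f_1)$. If $u\le\varepsilon/3$, then $f_1$ already has enough coverage. Otherwise, both $f_1\setminus f^\circ$ and $f_2\setminus f_1$ have $\widehat\nu$-mass at least $\widehat\nu(f^\circ\setminus f_1)\ge7u/8$. By (R), both have $\nu$-mass at least $u/2$. Hence
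$$\nu(f_1\cup f_2)=\nu(f^\circ)-u+\nu(f_1\setminus f^\circ)+\nu(f_2\setminus f_1)\ge\nu(f^\circ).\qquad\square$$

*Proof of Lemma 6.* Call $h\in\mathcal H$ *light* if $|h|_G\le J$. We grow a tree of sets, rooted at the support of $G$, by expanding each node $\Gamma$ that has $|\Gamma|_G>4bJ/a$.

For such a node, let $Q$ be uniform on the elements of $G$ in $\Gamma$. For a tuple $\tau$ of length $j\le a$, let $V(\tau)$ be the probability that some light function contains both $\tau$ and $a-j$ independent draws from $Q$.

Draw $b$ independent points from $Q$. No sequence of length $b$ is $a$-sparsely shattered. So, by exchangeability, the first $a$ positions are cut out with probability less than $2^{-a}$. On the other hand, a light function containing the first $a$ points avoids the remaining ones with probability at least $(1-a/4b)^b\ge2^{-a/2}$. Hence $V(\varnothing)\le2^{-a/2}$.

The children of $\Gamma$ are the sets
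$$\Gamma_\tau=\{x\in\Gamma:V(\tau x)\ge\sqrt2\,V(\tau)\},$$
for tuples $\tau$ from $\Gamma$ of length less than $a$ with $V(\tau)>0$. There are at most $(2n)^a$ children. Since $\mathbb E_{x\sim Q}V(\tau x)=V(\tau)$, Markov's inequality gives $|\Gamma_\tau|_G\le|\Gamma|_G/\sqrt2$. The tree therefore has depth at most $\lceil2\log_2(2n)\rceil$ and at most $K$ leaves. These leaves are the containers.

Finally, suppose $h$ is light and $\varnothing\ne h\cap G\subseteq\Gamma$ for an expanded node $\Gamma$. Starting from the empty tuple, repeatedly append a point of $h\cap G$ that minimises the new value of $V$, allowing repetitions. All these values are positive, because $Q(h)>0$. In $a$ steps the value rises from at most $2^{-a/2}$ to $1$, so some step, taken from a prefix $\tau$, multiplies it by at least $\sqrt2$. That step used a minimiser, so $h\cap G\subseteq\Gamma_\tau$. Repeating this argument from the root places $h\cap G$ inside a leaf. $\square$

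### A.4 Proofs of the Claims in §3.3

Suppose $\mathcal H$ is the union of $k$ subclasses, each closed under pairwise unions. If two contenders $f,f'$ lie in the same subclass, then $f\cup f'$ is a non-leaking member of $\mathcal H$, so $\nu(f\triangle f')\le2\varepsilon$. For $r>2\varepsilon$, an $r$-separated family of contenders therefore has at most $k$ members. Using (P) for $r\le2\varepsilon$, we get
$$w(\varepsilon,\lambda)\le\log k+C\varepsilon d\log(1/\varepsilon).\tag{9}$$

*Halfspaces.* Let $\rho$ be the unit mass at the origin, and let $\nu$ be uniform on the points $\pm e_i$. A halfspace avoiding the origin contains at most one point of each pair. So, for $\lambda<1$, the halfspaces $\{\langle\sigma,x\rangle\ge1/2\}$ with $\sigma\in\{\pm1\}^p$ are all contenders, and (VG) gives $w\ge p/32$.

The points $0,e_1,-e_1$ form a conflict. Small balls around the vertices of a simplex show that $d_\infty=d=p+1$.

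On the moment curve, any $a=\lfloor p/2\rfloor$ points $t_i$ are cut out by the halfspace $\prod_i(t-t_i)^2\le0$. Hence $s(R)\ge\lfloor Ra\rfloor$.

*Tensorised thresholds.* Taking one set in each copy gives $d_\infty\ge D$. No three points of one copy are shattered, so $d\le2D$. Three points of one copy, with the middle point listed first, form a conflict. The bound (9) applies with $k=2$.

A set of indices that is cut out is determined by the direction of the thresholds and by its size in each copy. So at most $2\binom{D+a}a$ sets of size $a$ are cut out. Sparse shattering then requires $(b/2a)^a\le2(e(D+a)/a)^a$, which gives $b\le4e(D+a)\le Cd$.

*Locked pairs.* The domain with one key removed is shattered, and the whole domain is not. This gives the value of $d$. The sets that contain a key are closed under unions, and so are the keyless sets that use only a fixed choice of one point from each pair. Thus (9) applies with $k=2^p+1$.

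If $\lambda<1/M$, take $\rho$ uniform on the keys and $\nu$ uniform on the paired points. Every choice of one point per pair is a contender, so $w\ge p/32$ by (VG).

If $\lambda\ge1/M$, then for any $\rho$ some key $z$ has $\rho(\{z\})\le\lambda$. For any contenders $f,f'$, the set $f\cup f'\cup\{z\}$ lies in $\mathcal H_\lambda(\rho)$, so $\nu(f\triangle f')\le2\varepsilon$. Now (P) gives $w\le C\varepsilon d\log(1/\varepsilon)$.

In both cases, (2) supplies the lower bound of order $\varepsilon d$. $\square$
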